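\documentclass[final,3p,times]{elsarticle}

\usepackage{amsmath,amssymb}
\biboptions{numbers,sort&compress}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\col}{col}

\begin{document}

\begin{frontmatter}

\title{\LARGE {\bf Leader-Follower Tracking and Observer-Based Control Revisited: A Short Proof of Robustness against Rate-Bounded Disturbances}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the second-order tracking theorem of Yan and Fang for a leader-follower multi-agent system (MAS). In their setting, the follower graph is undirected, the leader is globally reachable, and the leader's input and all disturbances have bounded derivatives. The proof rests on two observations. First, the adaptive gains of the input observer accumulate its absolute error, so bounded gains make that error integrable. Second, all the other errors form one stable linear system. Variation of constants then gives a uniform bound on the tracking error, and a bound on its upper limit that is independent of the initial state and of the leader's input. Barbalat's lemma, generalized gradients and matrix Lyapunov equations are not needed. After two misprints in the first-order observers are corrected, the same argument recovers the first-order asymptotic bound with its original constant. The accompanying first-order transient bound is false as stated, and we supply a counterexample and a valid replacement.
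\end{abstract}

\begin{keyword}
Multi-agent system \sep leader-follower tracking \sep disturbance observer \sep adaptive gain.
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

In a leader-follower multi-agent system (MAS), the followers must reproduce the motion of a leader although each of them communicates only with its neighbors. Unknown disturbances make this task harder. Bounded disturbances on the followers were treated in~\cite{hong}, and observers that estimate and cancel the followers' disturbances were used in~\cite{cao}. Yan and Fang~\cite{yf} allowed the leader to be disturbed as well, and bounded only the derivatives of the disturbances. Their main result~\cite[Theorem~2]{yf} is that a controller with five observers keeps the position and velocity errors of a second-order MAS bounded without velocity measurements.

The proof in~\cite{yf}, which is the only one known to us, has two stages. The first shows that an adaptive observer of the leader's input converges. It takes a set-valued Lie derivative of an energy function, integrates the dissipation, checks uniform continuity and applies Barbalat's lemma. The second passes through three linear subsystems, each with its own matrix Lyapunov equation and differential inequality. The closest related analyses are~\cite{yfijc,yyf}, which use the same input observer for undisturbed agents. They also prove its convergence by Barbalat's lemma, and then propagate the convergence by input-to-state stability. This suggests a question: does the tracking theorem need a convergence proof for the input observer at all?

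We show that it does not, under the hypotheses of~\cite{yf}: an undirected follower graph, a globally reachable leader, and bounded derivatives of the leader's input and of the disturbances. Each adaptive gain grows by the integral of an absolute error. Hence, once the energy is known to be nonincreasing, the input estimation error is bounded and integrable. An integrable input leaves no lasting effect on a stable linear system, and the rest of the closed loop is one such system. The whole proof of the main result, Theorem~\ref{thm:second} below, thus consists of one energy computation (Lemma~\ref{lem:input}), one use of variation of constants (Lemma~\ref{lem:linear}), and the signs of the traces and determinants of three $2\times2$ matrices.

The individual tools are not new. The energy function is the one in~\cite{yf,yfijc}, and adaptive discontinuous gains were analyzed earlier with a function of this type by Li, Liu, Ren and Xie~\cite{li}. Deducing integrability from a bounded gain is a standard step in high-gain adaptive control, see, e.g.,~\cite{wb,il}. Lemma~\ref{lem:linear} is classical input-output theory~\cite{dv}. Our contribution is to combine them so that the convergence proof and the Lyapunov analysis of the subsystems can both be dropped.

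Two points in the statements of~\cite{yf} need care. First, the limits in its theorems need not exist, so we read them as upper limits. Second, the explicit transient estimate in its first-order result~\cite[Theorem~1]{yf} is false. We prove that estimate with one constant replaced, for the observers with two misprints corrected. The second point does not affect the statement of the main theorem.

Section~\ref{sec:prelim} fixes the setting and proves the linear estimate. Section~\ref{sec:first} treats the input observer and the first-order MAS. Section~\ref{sec:second} proves the main theorem. Section~\ref{sec:examples} justifies the two points above by examples, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

This section collects the conventions, the assumptions and one elementary estimate.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\one$ for the all-ones vector, and $\col(\cdot)$ for stacking. The extreme eigenvalues of a symmetric matrix are $\underline\lambda(\cdot)$ and $\bar\lambda(\cdot)$. For a signal $g$ on $[0,\infty)$, we put $\|g\|_\infty=\sup_{t\ge0}\|g(t)\|$ and call $g$ integrable if $\int_0^\infty\|g(t)\|\,dt<\infty$.

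The leader has scalar position $x_0$, velocity $v_0$, input $u_0$ and disturbance $f_0$. The corresponding quantities of followers $1,\ldots,N$ are stacked in $x,v,u,f\in\mathbb R^N$. The $i$th entries of $\hat u_0,\hat v_0,\hat f_0,\hat v,\hat f\in\mathbb R^N$ are follower $i$'s estimates of $u_0,v_0,f_0,v_i,f_i$. The tracking and estimation errors are
\begin{gather*}
\tilde x=x-x_0\one,\qquad \tilde v=v-v_0\one,\\
e_u=\hat u_0-u_0\one,\qquad e_{0v}=\hat v_0-v_0\one,\qquad e_{0f}=\hat f_0-f_0\one,\qquad e_v=\hat v-v,\qquad e_f=\hat f-f.
\end{gather*}

\subsection{Graph Theory}

The followers communicate over an undirected graph with weights $a_{ij}=a_{ji}\ge0$. Its Laplacian is given by $(Lp)_i=\sum_j a_{ij}(p_i-p_j)$. Let $b_i>0$ if follower $i$ receives data from the leader, and $b_i=0$ otherwise. Set $B=\mathrm{diag}(b_1,\ldots,b_N)$ and $H=L+B$, and note that $H\one=B\one$.

The leader is globally reachable if every component of the follower graph contains a vertex with $b_i>0$. In that case
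\[
p^\top Hp=\sum_{i<j}a_{ij}(p_i-p_j)^2+\sum_i b_ip_i^2
\]
vanishes only for $p=0$. This gives the well-known fact that $\lambda:=\underline\lambda(H)>0$.

\subsection{Nonsmooth Analysis}

Solutions are taken in Filippov's sense, as in~\cite{yf}. The only discontinuous terms below have the form $d_i\sgn(y_i)$. A solution is therefore locally absolutely continuous and satisfies the equations almost everywhere (a.e.), with $\sgn(0)$ standing for some number in $[-1,1]$. Whatever this number is,
\begin{equation}\label{eq:sgn}
y_i\sgn(y_i)=|y_i|.
\end{equation}
For a measurable, locally bounded right-hand side, Filippov solutions exist from every initial state and can be continued as long as they remain bounded~\cite[\S7]{filippov}. Our right-hand sides grow at most linearly in the state, uniformly on bounded time intervals, so all solutions extend to $[0,\infty)$ by Gronwall's inequality. The results below hold for every solution.

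\subsection{Stable Linear Systems}

If $Q$ is Hurwitz, then $\|\exp(Qt)\|$ decays exponentially, so
\[
M(Q)=\sup_{t\ge0}\|\exp(Qt)\|,\qquad \gamma(Q)=\int_0^\infty\|\exp(Qt)\|\,dt
\]
are finite. For a symmetric positive definite $S$, we have $M(-S)=1$ and $\gamma(-S)=1/\underline\lambda(S)$.

\begin{lemma}\label{lem:linear}
Let $\xi$ solve $\dot\xi=Q\xi+g+h$, where $Q$ is Hurwitz, $g$ and $h$ are bounded and measurable, and $h$ is integrable. Then
\[
\|\xi\|_\infty\le M(Q)\|\xi(0)\|+\gamma(Q)\left(\|g\|_\infty+\|h\|_\infty\right),\qquad
\limsup_{t\to\infty}\|\xi(t)\|\le\gamma(Q)\limsup_{t\to\infty}\|g(t)\|.
\]
\end{lemma}

{\noindent\bf Proof:}
For $t\ge T\ge0$,
\[
\xi(t)=\exp(Q(t-T))\,\xi(T)+\int_T^t\exp(Q(t-s))\,\big(g(s)+h(s)\big)\,ds.
\]
Taking $T=0$ gives the first bound. For fixed $T$, the first term tends to zero as $t\to\infty$, and the second has norm at most $\gamma(Q)\sup_{s\ge T}\|g(s)\|+M(Q)\int_T^\infty\|h(s)\|\,ds$. Letting $T\to\infty$ gives the second bound.
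\hfill$\bullet$

\subsection{Assumptions}

The first two assumptions are those of~\cite{yf}. The third is used there implicitly, when $H$ is taken to be positive definite.

\begin{assumption}\label{as:input}
$u_0$ is continuously differentiable, and $|\dot u_0|\le w$ for a constant $w$ that the followers need not know.
\end{assumption}

\begin{assumption}\label{as:dist}
$f_0$ and $f$ are differentiable, with $\|\dot f_0\one\|\le q_0$ and $\|\dot f\|\le q_1$.
\end{assumption}

\begin{assumption}\label{as:graph}
The follower graph is undirected and the leader is globally reachable.
\end{assumption}

The design parameters $k,l,\tau_1,\ldots,\tau_N$ below are arbitrary positive numbers. All initial values, including those of the adaptive gains, are arbitrary.

\section{First-Order Leader-Follower Tracking}\label{sec:first}

This section recalls the first-order design of~\cite{yf} and analyzes it. Only the input observer and Lemma~\ref{lem:input} are needed for the main theorem.

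\subsection{Problem Formulation}

The agents obey
\begin{equation}\label{eq:plant1}
\dot x_i=u_i+f_i,\qquad i=0,1,\ldots,N,
\end{equation}
and the aim is to bound $\tilde x$, even though $u_0$ and the disturbances may be unbounded.

\subsection{The Algorithm}

In stacked form, the control law is
\begin{equation}\label{eq:control1}
u=-kH\tilde x+\hat u_0+\hat f_0-\hat f.
\end{equation}
Follower $i$ forms $y_i=\sum_j a_{ij}(\hat u_{0,i}-\hat u_{0,j})+b_i(\hat u_{0,i}-u_0)$, so that $y=He_u$, and runs the input observer
\begin{equation}\label{eq:input}
\dot{\hat u}_{0,i}=-y_i-d_i\sgn(y_i),\qquad \dot d_i=\tau_i|y_i|.
\end{equation}
The disturbances are estimated by
\begin{subequations}\label{eq:obs1}
\begin{align}
\dot z_{f0}&=-Bz_{f0}-x_0B^2\one-L\hat f_0-u_0B\one, & \hat f_0&=z_{f0}+x_0B\one,\\
\dot z_f&=-lz_f-l^2x-lu, & \hat f&=z_f+lx.
\end{align}
\end{subequations}

\begin{remark}
Equations (6a) and (7a) of~\cite{yf} print $z_i$ for $z_{f0,i}$ and $+u_i$ for $-lu_i$. The corrected form~\eqref{eq:obs1} is the one that yields the error equations (10) and (13) analyzed there. \hfill$\bullet$
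\end{remark}

\subsection{Stability Analysis}

We start with the input observer, the only nonlinear part of the loop. Define
\begin{equation}\label{eq:V}
V=e_u^\top He_u+\sum_{i=1}^N\frac{(d_i-w)^2}{\tau_i},\qquad \rho=\sqrt{V(0)/\lambda}.
\end{equation}

\begin{lemma}\label{lem:input}
Under Assumptions~\ref{as:input} and~\ref{as:graph}, the error $e_u$ of~\eqref{eq:input} is integrable and satisfies $\|e_u\|_\infty\le\rho$.
\end{lemma}

{\noindent\bf Proof:}
As a polynomial in $e_u$ and the $d_i$, the function $V$ is locally absolutely continuous in $t$, and the ordinary chain rule applies a.e. By~\eqref{eq:input} and~\eqref{eq:sgn},
\[
\tfrac12\dot V=\sum_i\Big[y_i\big(-y_i-d_i\sgn(y_i)-\dot u_0\big)+(d_i-w)|y_i|\Big]
=-\sum_i\big(y_i^2+w|y_i|+\dot u_0y_i\big)\le0.
\]
Thus $V\le V(0)$, so $\|e_u\|\le\rho$ and every $d_i$ is bounded. Since $\tau_i\int_0^t|y_i|\,ds=d_i(t)-d_i(0)$, every $y_i$ is integrable, and so is $e_u=H^{-1}y$.
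\hfill$\bullet$

The first-order tracking bounds now follow directly.

\begin{theorem}\label{thm:first}
Under Assumptions~\ref{as:input}--\ref{as:graph}, every solution of~\eqref{eq:plant1}--\eqref{eq:obs1} satisfies
\begin{subequations}
\begin{align}
\|\tilde x\|_\infty&\le\|\tilde x(0)\|+\frac{\|e_{0f}(0)\|+\rho+\|e_f(0)\|+q_0/\lambda+q_1/l}{k\lambda},\label{eq:first-a}\\
\limsup_{t\to\infty}\|\tilde x(t)\|&\le\frac{q_0/\lambda+q_1/l}{k\lambda}.\label{eq:first-b}
\end{align}
\end{subequations}
\end{theorem}

{\noindent\bf Proof:}
Differentiating the estimates in~\eqref{eq:obs1} and using $B\one=H\one$ gives $\dot{\hat f}_0=-He_{0f}$ and $\dot{\hat f}=-le_f$. Hence
\[
\dot e_{0f}=-He_{0f}-\dot f_0\one,\qquad \dot e_f=-le_f-\dot f,\qquad \dot{\tilde x}=-kH\tilde x+(e_{0f}-e_f)+e_u.
\]
Apply Lemma~\ref{lem:linear} to the first two equations with $h=0$. Then apply it to the third with $g=e_{0f}-e_f$ and $h=e_u$, as Lemma~\ref{lem:input} permits. In all three cases $M=1$, and $\gamma$ equals $1/\lambda$, $1/l$ and $1/(k\lambda)$, respectively.
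\hfill$\bullet$

\begin{remark}
Bound~\eqref{eq:first-b} is (15b) of~\cite{yf}. Bound~\eqref{eq:first-a} is (15a) of~\cite{yf} with $\rho$ in place of $\|e_u(0)\|$; Section~\ref{sec:examples} shows that the original version fails. The same three applications of Lemma~\ref{lem:linear} give $\tilde x\to0$ when $\dot f_0\to0$ and $\dot f\to0$. \hfill$\bullet$
\end{remark}

\section{Second-Order Leader-Follower Tracking}\label{sec:second}

This section proves the main theorem. The agents now obey
\begin{equation}\label{eq:plant2}
\dot x_i=v_i,\qquad \dot v_i=u_i+f_i,\qquad i=0,1,\ldots,N.
\end{equation}
We use the controller of~\cite[(17)--(21)]{yf} unchanged. It consists of the input observer~\eqref{eq:input}, the control law
\begin{equation}\label{eq:control2}
u=-kH\tilde x-(\hat v-\hat v_0)+\hat u_0+\hat f_0-\hat f,
\end{equation}
and four linear observers:
\begin{subequations}\label{eq:obs2}
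\begin{align}
\dot z_{v0}&=-Bz_{v0}-x_0B^2\one-L\hat v_0+\hat f_0+\hat u_0, & \hat v_0&=z_{v0}+x_0B\one,\\
\dot z_{f0}&=-z_{f0}-\hat v_0-\hat u_0, & \hat f_0&=z_{f0}+\hat v_0,\\
\dot z_v&=-lz_v-l^2x+\hat f+u, & \hat v&=z_v+lx,\\
\dot z_f&=-z_f-\hat v-u, & \hat f&=z_f+\hat v.
\end{align}
\end{subequations}
Put $\xi=\col(\tilde x,\tilde v,e_{0v},e_{0f},e_v,e_f)$ and $q=(q_0^2+q_1^2)^{1/2}$, and let $\rho$ be as in~\eqref{eq:V}.

\begin{theorem}\label{thm:second}
Under Assumptions~\ref{as:input}--\ref{as:graph}, there are constants $M$ and $\gamma$, depending only on $H$, $k$ and $l$, such that every solution of~\eqref{eq:input} and~\eqref{eq:plant2}--\eqref{eq:obs2} satisfies
\begin{subequations}\label{eq:second}
\begin{align}
\|\xi(t)\|&\le\delta:=M\|\xi(0)\|+\gamma\big(q+\sqrt2\,\rho\big),\qquad t\ge0,\\
\limsup_{t\to\infty}\|\xi(t)\|&\le\epsilon:=\gamma q.
\end{align}
\end{subequations}
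In particular, both bounds hold for $\col(x_i-x_0,\,v_i-v_0)$, $i=1,\ldots,N$. If also $\dot f_0\to0$ and $\dot f\to0$, then $\xi\to0$.
\end{theorem}

{\noindent\bf Proof:}
Differentiating the estimates in~\eqref{eq:obs2} and using $B\one=H\one$ gives
\[
\dot{\hat v}_0=-He_{0v}+\hat f_0+\hat u_0,\qquad \dot{\hat f}_0=-He_{0v},\qquad
\dot{\hat v}=-le_v+\hat f+u,\qquad \dot{\hat f}=-le_v.
\]
Together with~\eqref{eq:plant2} and~\eqref{eq:control2}, this yields
\begin{equation}\label{eq:xi}
\dot\xi=
\underbrace{\left[\begin{array}{cc|cc|cc}
0&I&0&0&0&0\\
-kH&-I&I&I&-I&-I\\ \hline
0&0&-H&I&0&0\\
0&0&-H&0&0&0\\ \hline
0&0&0&0&-lI&I\\
0&0&0&0&-lI&0
\end{array}\right]}_{Q}\xi
+\underbrace{\begin{bmatrix}0\\0\\0\\-\dot f_0\one\\0\\-\dot f\end{bmatrix}}_{g}
+\underbrace{\begin{bmatrix}0\\e_u\\e_u\\0\\0\\0\end{bmatrix}}_{h}.
\end{equation}
The matrix $Q$ is block triangular. In an orthonormal eigenbasis of $H$, its diagonal blocks split into the matrices
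\begin{equation}\label{eq:blocks}
\begin{bmatrix}0&1\\-k\mu&-1\end{bmatrix},\qquad
\begin{bmatrix}-\mu&1\\-\mu&0\end{bmatrix},\qquad
\begin{bmatrix}-l&1\\-l&0\end{bmatrix},
\end{equation}
where $\mu>0$ runs over the eigenvalues of $H$. Each has negative trace and positive determinant, so $Q$ is Hurwitz. Assumption~\ref{as:dist} gives $\|g\|_\infty\le q$. By Lemma~\ref{lem:input}, $h$ is integrable and $\|h\|_\infty\le\sqrt2\,\rho$. All the claims now follow from Lemma~\ref{lem:linear}, with $M=M(Q)$ and $\gamma=\gamma(Q)$.
\hfill$\bullet$

Theorem~\ref{thm:second} contains~\cite[Theorem~2]{yf}, which asserts that some $\delta$ and $\epsilon$ exist. It also shows that $\epsilon$ is independent of the initial state, of $w$ and of the $\tau_i$, and it covers the zero-error case that~\cite{yf} mentions without proof.

\begin{remark}
The proof in~\cite{yf} ends with an explicit asymptotic constant. Although it is not part of the theorem, it too can be recovered. Let $Q_3,Q_1,Q_2$ be the diagonal blocks of $Q$, in this order, and let $P_j$ be the positive definite solution of $P_jQ_j+Q_j^\top P_j=-I$. Put $\kappa_j=\bar\lambda(P_j)/\underline\lambda(P_j)$ and $c_j=\kappa_j\bar\lambda(P_j)$. The constant in~\cite[(27)]{yf} is $2\sqrt2\,c_3(c_1q_0+c_2q_1)$. Applying Lemma~\ref{lem:linear} to~\eqref{eq:xi} block by block gives
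\[
\limsup_{t\to\infty}\|\col(\tilde x,\tilde v)\|\le\sqrt2\,\gamma(Q_3)\big(\gamma(Q_1)q_0+\gamma(Q_2)q_1\big),
\]
so it suffices to show $\gamma(Q_j)\le\sqrt2\,c_j$. Along $\dot p=Q_jp$, the form $p^\top P_jp$ decays at least at the rate $1/\bar\lambda(P_j)$, whence $\gamma(Q_j)\le2\sqrt{\kappa_j}\,\bar\lambda(P_j)$. It remains to check $\kappa_j\ge2$. For the matrices~\eqref{eq:blocks}, the Lyapunov equation has the solutions
\[
\frac1{2r}\begin{bmatrix}1+r+r^2&1\\1&1+r\end{bmatrix}\quad(r=k\mu),\qquad
\frac12\begin{bmatrix}1+r&-1\\-1&1+r+r^2\end{bmatrix}\quad(r=1/\mu,\ 1/l).
\]
Their traces and determinants show that each has a condition number $\kappa$ with $\kappa+1/\kappa=r+2/r>5/2$. Hence $\kappa_j>2$. \hfill$\bullet$
\end{remark}

\section{Numerical Study}\label{sec:examples}

This section gives two exact examples that justify the points raised in Section~\ref{sec:intro}. Both have $N=1$ and $b_1=1$, so that $H=1$.

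The first concerns the transient bound. Take the first-order loop with $f_0=f_1=0$, $q_0=q_1=0$ and $u_0(t)=wt$, where $w>|d_1(0)|$. Let all tracking and estimation errors vanish initially. Then $e_{0f}\equiv e_f\equiv0$, and (15a) of~\cite{yf} would force $\tilde x\equiv0$, hence $e_u\equiv0$. By~\eqref{eq:input}, $d_1$ would be constant and $w=|\dot{\hat u}_{0,1}|\le|d_1(0)|$ a.e., a contradiction. Thus $\rho$ cannot be replaced by $\|e_u(0)\|$ in~\eqref{eq:first-a}.

The same data contradict the transient estimate~\cite[(26)]{yf} inside the original second-order proof. That estimate would force $\tilde x\equiv\tilde v\equiv0$. Since $e_v\equiv e_f\equiv0$, equation~\eqref{eq:xi} would give $e_{0f}+e_u=-e_{0v}$ and $\dot e_{0v}=-2e_{0v}$. Then $e_{0v}$, $e_{0f}$ and $e_u$ would all vanish, which we have just excluded.

The second example concerns the limit. Take the second-order loop with $k=6$, $u_0=f_1=0$ and $f_0(t)=-\tfrac32\cos2t-\sin2t$. Substitution into~\eqref{eq:input} and~\eqref{eq:xi} shows that
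\[
\tilde x=e_{0v}=\sin2t,\qquad \tilde v=2\cos2t,\qquad e_{0f}=\sin2t+2\cos2t,\qquad e_u=e_v=e_f=0,
\]
with $d_1$ constant, is a solution. The norm of $\col(\tilde x,\tilde v)$ oscillates between $1$ and $2$. It has no limit, which is why~\eqref{eq:second} uses the upper limit.

\section{Conclusion}\label{sec:conclusion}

We have reproved the bounded-error tracking theorem of Yan and Fang for an undirected follower graph with a globally reachable leader, when the leader's input and the disturbances have bounded derivatives. The proof uses only that the input estimation error is bounded and integrable, and that the remaining errors obey a Hurwitz linear system. For the corrected first-order observers, the same two facts give the original asymptotic bound and a valid transient bound.

Symmetry of $H$ is used both in the energy~\eqref{eq:V} and in the stability test~\eqref{eq:blocks}. An extension to directed graphs would have to replace these two steps, while Lemma~\ref{lem:linear} would apply as it stands.

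\end{document}
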